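# The k most vital edges for the minimum spanning tree problem under uniform random weights: near-linear expected time for fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$ most vital edges of a weighted graph are $k$ edges whose removal makes the minimum spanning tree as heavy as possible. Published exact algorithms have worst-case running times of order about $n^k$, yet branch and bound performs well on complete graphs with random weights. We show that random weights alone make the problem fixed-parameter tractable. Let $G$ be any $(k+1)$-edge-connected multigraph with $n$ vertices, $m$ edges and independent weights uniform in $[0,1]$. We give a deterministic algorithm that finds an optimal solution in expected time $k^{O(k^2)}nm(\log m)^{O(k)}$. A randomized implementation, with error probability at most $1/m$, takes expected time $k^{O(k^2)}m(\log m)^{O(k)}$. Both bounds extend to independent weights whose densities on $[0,1]$ lie between two positive constants. A reduction from CLIQUE shows that an upper bound on the densities does not suffice for fixed-parameter tractability, unless CLIQUE has a randomized fixed-parameter algorithm.

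**Key words:** most vital edges, minimum spanning tree, exact algorithms, random weights, parameterized complexity.

## 1 Introduction

The vulnerability of a network can be measured by the cost of reconnecting it after a few links have been destroyed. If the network is a weighted graph, the worst case is a set of $k$ edges whose deletion maximizes the weight of a minimum spanning tree (MST). Finding such a set is the problem $k$ MOST VITAL EDGES MST.

Frederickson and Solis-Oba [7] proved that this problem is NP-hard. Its approximation ratio was brought down to 14 by Zenklusen [16], to 4 by Linhares and Swamy [10], and to $2+\varepsilon$ by Luo *et al.* [11]. The case $k=1$ takes almost linear time [12]. For fixed $k\ge2$, the algorithms of Liang [9] and of Bazgan, Toubaline and Vanderpooten [2] take time $n^k$, up to preprocessing and inverse-Ackermann factors. Weninger and Fukasawa [15] gave a branch and bound algorithm that is much faster in practice, but we know of no published bound with a smaller exponent. Guo and Shrestha [8] showed that the problem is fixed-parameter tractable in $k$ for weights 0 and 1.

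The experiments of [2] use complete graphs with random weights. For $n=400$ and $k=5$, their branch and bound examines about one percent of the full search tree. These instances are special in two ways, since the graph is highly symmetric and the weights are random. This raises a question that does not seem to have been considered: *do random weights remove $k$ from the exponent of $n$, even when an adversary chooses the graph?* The answer is not obvious. With random weights, the edges lighter than a threshold form a percolation on the graph. Near a critical threshold, polynomially many edges can interact through small cuts, and an exact algorithm must account for every such interaction, however weak.

In this paper we answer the question positively for independent weights uniform in $[0,1]$. More generally, each weight may have its own density on $[0,1]$, varying by a factor of at most $\phi$. We propose a new implicit enumeration algorithm which is correct for all distinct weights. On every $(k+1)$-edge-connected graph, its expected running time is $(\phi k)^{O(k^2)}nm(\log m)^{O(k)}$. If an error probability $1/m$ is allowed, the factor $n$ disappears, and the time is near-linear for fixed $k$ and $\phi$. The algorithm computes a set of edges and a list of candidate solutions, such that every optimal solution meets the set or belongs to the list. For fixed $k$ and $\phi$, with high probability, the set has polylogarithmic size and the list has near-linear size. Our model is the continuous analogue of the one in [2]. We do not analyze the algorithm of [2] itself, nor its integer weights.

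Section 2 gives notation and two lemmas on cuts. Section 3 presents the algorithm and proves its correctness. Section 4 bounds its expected running time, and Section 5 gives the near-linear implementation. Section 6 examines the assumption on the densities. Section 7 concludes.

## 2 Basic concepts and preliminary results

Let $G=(V,E)$ be a graph with $n\geq2$ vertices and $m$ edges, parallel edges being allowed. As usual, $G$ is assumed to be $(k+1)$-edge-connected, because otherwise a minimum cut solves the problem. In particular $k<m$ and $n\le m$. The weights $w(e)\in(0,1]$ are distinct. We fix an order on $E$ that does not depend on the weights. Arithmetic operations, comparisons and rounding to a power of two have unit cost.

Let $T_0$ be the MST of $G$. For $|S|\le k$, the MST of $G-S$ contains $T_0\setminus S$. Its weight minus $w(T_0)$ is the *gain* $g(S)$. We write $\mathrm{opt}_j$ for the largest gain of a set of $j$ edges, and $g(e)$ for $g(\{e\})$. Note that $g(e)>0$ exactly when $e\in T_0$.

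Let $G_t$ be the spanning subgraph formed by the edges of weight at most $t$. For $e\in Z$ and $|Z|\le k$, let $\tau_Z(e)$ be the least $t$ such that the ends of $e$ are connected in $G_t-Z$. The usual replacement rule reads

$$g(Z)=g(Z\setminus\{e\})+\max\{0,\tau_Z(e)-w(e)\}.\tag{1}$$

A *cut* is the set of edges leaving some set of vertices, and a *bond* is a minimal nonempty cut. Every cut is a disjoint union of bonds. The cuts of $G_t$ contained in $S$ form a vector space $\mathcal C_t(S)$ over $GF(2)$. Its dimension is $\kappa(G_t-S)-\kappa(G_t)$, where $\kappa$ counts connected components. By Kruskal's algorithm, $w(T_0)=\int_0^1(\kappa(G_t)-1)\,dt$, and likewise for $G-S$. Hence

$$g(S)=\int_0^1\dim\mathcal C_t(S)\,dt.\tag{2}$$

This formula and the resulting superadditivity of $g$ are standard [10, 16]. We need to know what causes strict superadditivity.

**Lemma 1** *Let $A$ and $B$ be disjoint edge sets with $|A\cup B|\le k$, and let $\Delta=g(A\cup B)-g(A)-g(B)$. Then $\Delta\ge0$. If $\Delta>0$, some set $C\subseteq A\cup B$ meeting both $A$ and $B$ is a bond of $G_t$ for all $t$ in an interval $[a,b)$ of length at least $\Delta/(2k^2)$.*

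**Proof:** Put $S=A\cup B$. We have $\mathcal C_t(A)\oplus\mathcal C_t(B)\subseteq\mathcal C_t(S)$. By (2), $\Delta$ is the integral of the codimension, which lies between $0$ and $k$. When the codimension is positive, some bond in $\mathcal C_t(S)$ meets both $A$ and $B$.

Let $t$ increase from 0 to 1. At both ends $\mathcal C_t(S)$ is the zero space. The arrival of an edge of $S$ raises its dimension by at most one. The arrival of any other edge replaces it by a subspace, which is therefore proper at most $k$ times. So $\mathcal C_t(S)$ changes at most $2k$ times. One of the intervals between consecutive changes contributes at least $\Delta/(2k)$ to the integral, and has length at least $\Delta/(2k^2)$. On this interval the bonds contained in $S$ do not change, since they are the minimal nonempty members of $\mathcal C_t(S)$. □

The next lemma starts with a well-known splitting argument (see [4]).

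**Lemma 2** *Suppose that $x$ edges of a graph $H$ belong to cuts of size at most $k$. Then $H$ has at least $x/(10k^2)$ pairwise disjoint nonempty cuts of size at most $4k$, each within one component.*

**Proof:** By summing over components, we may assume that $H$ is connected and $x>0$. Start with the partition of the vertices into one part. While some part can be split into two nonempty sets joined by at most $k$ edges, split it. If $r$ parts result, at most $k(r-1)$ edges join different parts. These include all $x$ edges, since otherwise another split would be possible. Thus $r\ge\max\{2,x/k\}$.

In the quotient graph the average degree is less than $2k$, so at least $r/2$ parts have degree at most $4k$. Among these we greedily choose at least $r/(2(4k+1))\ge r/(10k)$ pairwise nonadjacent parts. Their cuts are as required. □

For $\phi\geq1$, we call random weights *$\phi$-flat* if they are independent and each $w(e)$ has a density $\rho_e$ on $[0,1]$ with $\rho_e(x)\le\phi\rho_e(y)$ for all $x,y\in[0,1]$. Uniform weights are 1-flat. Flat weights are almost surely positive and distinct. They satisfy $\rho_e\le\phi$ and, for $I\subseteq J\subseteq[0,1]$ of positive measures $|I|$ and $|J|$,

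$$\Pr[w(e)\in I\mid w(e)\in J]\ge\frac{|I|}{\phi|J|}.\tag{3}$$

## 3 An implicit enumeration algorithm for finding the k most vital edges

No randomness is used in this section. We describe the algorithm in Section 3.1 and run it on a small graph in Section 3.2.

### 3.1 Description of the algorithm

Let $k\ge2$, and suppose that optimal solutions $S_1,\dots,S_{k-1}$ of sizes $1,\dots,k-1$ are known. Put $X_0=S_1\cup\dots\cup S_{k-1}$. We construct four further objects.

- **Thin edges.** Let $\gamma$ be the $k$-th largest of the numbers $g(e)$, $e\in E$. An edge $f$ is *thin* if it is the lightest edge of a cut of $G$ having at most $k$ edges of weight less than $w(f)+(1+1/k)\gamma$. Let $X_1\subseteq T_0$ be the set of thin edges.

- **Separators.** Let $Z\subseteq E$ with $1\le|Z|<k$, and let $s\le1$ be a power of two. Let $uv$ be the first edge of $Z$, and put $\tau=\tau_Z(uv)$. A *$(Z,s)$-separator* is a set of at most $k-|Z|$ edges of $G_{\tau+s/(8k^2)}-Z$, all of weight at most $s$, whose removal disconnects $u$ from $v$ in this graph. It is nonempty, by the definition of $\tau$. Let $K(Z,s)$ be the union of a maximal family of pairwise disjoint $(Z,s)$-separators. Thus $K(Z,s)$ meets every $(Z,s)$-separator.

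- **Candidates.** For $f\in T_0$, let $s_f$ be the power of two in $[w(f),2w(f))$. Let $\mathcal A_f$ be the smallest family that contains $\{f\}$ and is closed under the following rule: if $A\in\mathcal A_f$, $|A|<k$, $\emptyset\ne Z\subseteq A$ and $e\in K(Z,s_f)$, then $A\cup\{e\}\in\mathcal A_f$.

- **Nearly optimal edges.** Let $X_2$ be the set of edges $f\in T_0$ for which some $A\in\mathcal A_f$ with $|A|<k$ satisfies $g(A)\ge\mathrm{opt}_{|A|}-w(f)/2$.

**Algorithm 1:** SOLVE$(G,k)$

1. If $k=1$, return $\{e\}$ for an edge $e$ of largest gain.
2. For $j=1,\dots,k-1$, set $S_j\leftarrow$ SOLVE$(G,j)$.
3. Construct $X_0$, $X_1$, the families $\mathcal A_f$ for $f\in T_0$, and $X_2$.
4. Let $\mathcal L$ be the list of all sets of size $k$ in the families $\mathcal A_f$.
5. For each $e\in X_0\cup X_1\cup X_2$, add $\{e\}\cup{}$SOLVE$(G-e,k-1)$ to $\mathcal L$.
6. Return a member of $\mathcal L$ of largest gain.

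**Theorem 1** *For every $(k+1)$-edge-connected graph with distinct weights in $(0,1]$, Algorithm 1 returns an optimal solution of $k$ MOST VITAL EDGES MST.*

**Proof:** We use induction on $k$, the case $k=1$ being clear. Let $S$ be an optimal solution. If $S$ meets $X_0\cup X_1\cup X_2$, Step 5 produces an optimal solution, since $G-e$ is $k$-edge-connected. Suppose that $S$ avoids these sets. We show that Step 4 lists $S$.

We first prove that $S\subseteq T_0$. Lemma 1 gives $g(S)\ge k\gamma$ and $g(S)>0$. Let $T$ be the MST of $G-S$, so that $T_0\setminus T=S\cap T_0$. By Brualdi's exchange theorem [5], there is a bijection $\pi:T\setminus T_0\to T_0\setminus T$ such that replacing any one edge $r$ by $\pi(r)$ in $T$ gives a spanning tree. We have $g(S)=\sum_r(w(r)-w(\pi(r)))$. If $S\not\subseteq T_0$, this sum has at most $k-1$ terms. Its largest term is then positive and satisfies

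$$w(r)-w(\pi(r))\ge\frac{k\gamma}{k-1}\ge(1+1/k)\gamma.$$

Let $D$ be the cut of $G$ between the two components of $T-r$. It contains $\pi(r)$, and all its edges lighter than $r$ belong to $S$. So the lightest edge of $D$ is thin and belongs to $S$, a contradiction.

Now let $f$ be the heaviest edge of $S$. Let $A$ be maximal among the members of $\mathcal A_f$ contained in $S$, and suppose that $j=|A|<k$. The set $S_j$ is disjoint from $S$, and $f\notin X_2$. Therefore

$$g(S)\ge g((S\setminus A)\cup S_j)\ge g(S\setminus A)+\mathrm{opt}_j>g(S\setminus A)+g(A)+w(f)/2.$$

By Lemma 1, some $C\subseteq S$ meeting both $A$ and $S\setminus A$ is a bond of $G_t$ for all $t\in[a,b)$, where $b-a>w(f)/(4k^2)>s_f/(8k^2)$.

Put $Z=C\cap A$, and let $uv$ be its first edge. As $Z$ is a proper subset of a bond of $G_a$, the vertices $u$ and $v$ are connected in $G_a-Z$. Hence $\tau=\tau_Z(uv)\le a$. As $C$ is a cut of $G_{a+s_f/(8k^2)}$ containing $uv$, its removal disconnects $u$ from $v$ in this graph, and so also in $G_{\tau+s_f/(8k^2)}$. All edges of $C$ have weight at most $w(f)\le s_f$. Thus $C\setminus Z$ contains a $(Z,s_f)$-separator, and therefore an edge $e\in K(Z,s_f)$. Then $e\in S\setminus A$ and $A\cup\{e\}\in\mathcal A_f$, contradicting the choice of $A$. Hence $S=A\in\mathcal A_f$. □

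### 3.2 An illustrative example

Take $k=2$ and the following graph on vertices $a,b,c,d$. Weights and gains are given in hundredths, and edges are named by their weights.

| ends | $ab$ | $bc$ | $ac$ | $cd$ |
|---|---|---|---|---|
| parallel edges | 1, 90 | 2, 91 | 70, 71 | 3, 75, 76 |

The edges of $T_0=\{1,2,3\}$ have gains 69, 68 and 72. We get $X_0=X_2=\{3\}$ and $X_1=\emptyset$. Branching on edge 3 gives $\{1,3\}$, with gain 141.

For $f=2$ and $Z=\{2\}$, the ends of $f$ are reconnected by edges 1 and 70, and the only separator is $\{1\}$. This gives the candidate $\{1,2\}$, which is optimal with gain $157=69+68+20$. The term 20 is the length of the interval $[70,90)$ on which $\{1,2\}$ is a bond.

## 4 Expected running time under random weights

In this section $k\ge2$ and the weights are $\phi$-flat. All constants hidden in $O(\cdot)$ are absolute, and $c$ is a sufficiently large absolute constant.

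Let $\Lambda\ge\log_2(\phi m^k)$ be an integer, so that $k\le\Lambda$. Call the weights *spread* if all weights, and all distances between two weights, are at least $2^{-2\Lambda}$. This fails with probability at most $\phi m^22^{-2\Lambda}\le2^{-\Lambda}$. We bound in turn the sizes of $X_1$, $X_2$ and $K(Z,s)$.

### 4.1 Thin edges

The idea is that, among many disjoint cuts with few edges in a range of weights, some have one edge at the bottom of the range and the others at the top. Each of these yields a single edge of large gain.

**Lemma 3** *With probability at least $1-2\cdot2^{-\Lambda}$, we have $|X_1|\le(\phi k)^{O(k)}\Lambda$.*

**Proof:** Fix a power of two $\eta\in(2^{-2\Lambda}/(6k),1/(3k)]$, an integer $L\in[3,7k]$, and a residue $r$ modulo $L$. There are $2^{O(\Lambda)}$ such triples. A *block* is an interval $B=[i\eta,(i+L)\eta)\subseteq[0,1]$ with $i\equiv r\pmod L$. Blocks are disjoint, and each consists of $L$ *slices* of length $\eta$.

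Let $H_B$ be obtained from $G$ by contracting the edges with weight below $B$ and deleting those with weight above $B$. The cuts of $H_B$ are the restrictions to $H_B$ of those cuts of $G$ that have no edge with weight below $B$. Let $H$ be the disjoint union of the graphs $H_B$, and let $x(\eta,L,r)$ be the number of its edges that belong to cuts of size at most $k$.

The blocks and the leftover intervals partition $[0,1]$. Condition, for every edge, on the interval containing its weight. This fixes $H$ and keeps the weights independent. Put $M=\lceil c\Lambda(7\phi k)^{4k}\rceil$, and suppose that $x(\eta,L,r)\ge10k^3M$. Lemma 2 gives $kM$ disjoint nonempty cuts of size at most $4k$, each in some $H_B$. Divide them into $k$ groups of $M$.

Call such a cut *successful* if its first edge $e$ has weight in the first slice of $B$ and all its other edges have weights in the last slice. In that case $\tau_{\{e\}}(e)\ge(i+L-1)\eta$, so $g(e)\ge(L-2)\eta$ by (1). By (3), the cuts are successful independently, each with probability at least $(7\phi k)^{-4k}$. A given group has no successful cut with probability at most $\exp(-c\Lambda)$. By a union bound, with probability at least $1-2^{-\Lambda}$, every triple satisfies

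$$x(\eta,L,r)\ge10k^3M\ \Longrightarrow\ \text{at least $k$ edges have gain at least }(L-2)\eta.\tag{4}$$

Assume that (4) holds and that the weights are spread. If $\gamma=0$, then $|X_1|\le|T_0|<k$. Otherwise $\gamma$ is a difference of two weights, so $2^{-2\Lambda}\le\gamma\le1$. Take the power of two $\eta\in(\gamma/(6k),\gamma/(3k)]$ and $L=\lfloor\gamma/\eta\rfloor+3\le7k$. Then

$$(L-2)\eta>\gamma\qquad\text{and}\qquad L\eta\le(1+1/k)\gamma.$$

Fewer than $k$ edges have gain greater than $\gamma$. So (4) gives $x(\eta,L,r)<10k^3M$ for every $r$.

Let $f$ be thin, and put $i=\lfloor w(f)/\eta\rfloor$ and $B=[i\eta,(i+L)\eta)$. The cut that makes $f$ thin has at least $k+1$ edges, so

$$(i+L)\eta\le w(f)+(1+1/k)\gamma\le1.$$

Thus $B$ is a block, and this cut restricts to a cut of $H_B$ of size at most $k$ containing $f$. Hence $f$ is counted in $x(\eta,L,i\bmod L)$. Summing over residues gives $|X_1|<70k^4M$. □

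### 4.2 Nearly optimal edges

The next lemma is related to the isolating lemmas of smoothed analysis [3, 13]. The device of lowering weights and recovering the change from the new optimum appears in Ta-Shma's proof of the isolation lemma [14].

**Lemma 4** *With probability at least $1-2\cdot2^{-\Lambda}$, we have $|X_2|=O(\phi k^2\Lambda^2)$.*

**Proof:** Fix $1\le j<k$ and a power of two $\delta\in[2^{-2\Lambda},1]$. Let $Y$ be the set of edges $f\in T_0$ with $w(f)\ge\delta$ that belong to a set of $j$ edges with gain greater than $\mathrm{opt}_j-\delta$. We claim that, for every integer $q\ge1$,

$$\mathbb E\binom{|Y|}{q}\le(\phi j)^q.\tag{5}$$

For a set $Q$ of $q$ edges, let $\Omega_Q$ be the set of weight vectors for which $Q\subseteq Y$. Let $\Omega'_Q=\Omega_Q-\delta\chi_Q\subseteq[0,1]^E$, where $\chi_Q$ is the characteristic vector of $Q$. By flatness, $\Pr[\Omega_Q]\le\phi^q\Pr[\Omega'_Q]$. The left side of (5) is $\sum_Q\Pr[\Omega_Q]$. So it suffices to show that each vector lies in at most $j^q$ of the sets $\Omega'_Q$.

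Let $w\in\Omega_Q$ and $\emptyset\ne R\subseteq Q$. For $|A|\le k$, the MST of $G-A$ contains $R\setminus A$, since $R\subseteq T_0$. Replacing $w$ by $w-\delta\chi_R$ therefore lowers the minimum weight of a spanning tree of $G-A$ by exactly $\delta|R\setminus A|$. Applying this to $A$ and to $\emptyset$, we see that the gain of $A$ becomes $g(A)+\delta|A\cap R|$. Sets of size $j$ avoiding $R$ still have gain at most $\mathrm{opt}_j$. By the definition of $Y$, some set of size $j$ now has a larger gain. Hence *every optimal set of size $j$ for $w-\delta\chi_R$ meets $R$*.

We can now recover $Q$ from $w-\delta\chi_Q$. Take the lexicographically first optimal set of size $j$. One of its $j$ edges has been lowered. Given the position of this edge in the set, add $\delta$ to its weight, and repeat. After $q$ steps we know $Q$. So $Q$ is determined by $w-\delta\chi_Q$ and a sequence in $\{1,\dots,j\}^q$. This proves (5).

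Take $q=3\Lambda$ and $N=\lceil2\phi kq\rceil$. Markov's inequality gives

$$\Pr[|Y|\ge N]\le(\phi j)^q\Big/\binom Nq\le(\phi jq/N)^q\le2^{-3\Lambda}.$$

There are at most $k(2\Lambda+1)\le2^{2\Lambda}$ pairs $(j,\delta)$. With probability at least $1-2^{-\Lambda}$, all the corresponding sets $Y$ have fewer than $N$ edges. If the weights are spread, each $f\in X_2$ belongs to one of them, with $\delta\in(w(f)/2,w(f)]$. □

### 4.3 Separators

The last bound is a form of the sprinkling argument of percolation theory [1].

**Lemma 5** *With probability at least $1-2\cdot2^{-\Lambda}$, we have $|K(Z,s_f)|\le(\phi k)^{O(k)}\Lambda$ for all $Z$, all $f\in T_0$ and all choices of the maximal families.*

**Proof:** Fix $Z$, with first edge $uv$, and a power of two $s\in[2^{-2\Lambda},1]$. Put $\delta=s/(16k^2)$, and fix a multiple $t$ of $\delta$ in $[0,1-\delta]$. There are $2^{O(\Lambda)}$ triples $(Z,s,t)$. Put $N=\lceil c\Lambda(17\phi k^2)^k\rceil$. Let $\mathcal E(Z,s,t)$ be the event that both of the following hold:

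- $u$ and $v$ are connected in $G_t-Z$;
- $G_{t+\delta}-Z$ has $N$ disjoint sets, each of at most $k$ edges of weight at most $s$, and each disconnecting $u$ from $v$.

Let $I=(t,t+\delta]$ and $J=I\cup[0,\min\{s,t\}]$, so that $|J|\le17k^2|I|$. Condition on the set $W$ of edges with weight in $J$, and on the weights of all other edges. This fixes $G_{t+\delta}$. The event can occur only if $W$ contains $N$ disjoint sets of size at most $k$, each disconnecting $u$ from $v$ in $G_{t+\delta}-Z$. Choose such sets using only the conditioned information.

By (3), these sets have all their weights in $I$ independently, each with probability at least $(17\phi k^2)^{-k}$. If this happens for one of them, $u$ and $v$ are disconnected in $G_t-Z$. Hence $\Pr[\mathcal E(Z,s,t)]\le\exp(-c\Lambda)$. With probability at least $1-2^{-\Lambda}$, none of these events occurs.

Assume this, and that the weights are spread, so that every $s_f$ is among the values $s$ considered. Suppose that there are $N$ disjoint $(Z,s)$-separators, and put $\tau=\tau_Z(uv)$. Then $G_{\tau+2\delta}$ is not $(k+1)$-edge-connected, so $\tau+2\delta<1$. Let $t$ be the least multiple of $\delta$ with $t\ge\tau$. Since $t+\delta<\tau+2\delta$, restricting the separators to $G_{t+\delta}$ shows that $\mathcal E(Z,s,t)$ occurs, a contradiction. Thus $|K(Z,s)|<kN$. □

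### 4.4 The running time

**Theorem 2** *Let $k\ge2$, and let $G$ be any $(k+1)$-edge-connected graph with $\phi$-flat weights. Algorithm 1 can be implemented deterministically in expected time $(\phi k)^{O(k^2)}nm(\log m)^{O(k)}$.*

**Proof:** We write $\Psi$ for any quantity bounded by $(\phi k)^{O(k^2)}(\log m)^{O(k)}$. A *cut query* asks for a minimum cut between two given vertices if it has at most $k$ edges. To *protect* an edge is to replace it by $k+1$ parallel copies. After sorting the weights and computing $T_0$, we reduce the work in a call to cut queries as follows.

(a) To test whether $f\in T_0$ is thin, keep the edges of weight less than $w(f)+(1+1/k)\gamma$, protect those lighter than $f$, and query the ends of $f$.

(b) To find $\tau_Z(e)$, use binary search over the weights, with $O(\log m)$ queries in graphs $G_t-Z$. By (1), each gain follows from at most $k$ such values.

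(c) To find the next separator for $K(Z,s)$, take $G_{\tau+s/(8k^2)}-Z$. Protect the edges heavier than $s$ and the edges of the separators already found, and query $u,v$. Stop when no cut of size at most $k-|Z|$ remains.

A query takes $O(k^2m)$ time by augmenting paths.

Each call makes at most $k+m\le2m$ calls, all with a smaller budget, and handles $m^{O(k)}$ sets. So for all weights the running time is at most $m^{c_0k}$, for an absolute constant $c_0$.

Every call is on an instance $(G-D,j)$ with $|D|+j\le k$. There are at most $km^k$ pairs $(D,j)$. For each *fixed* pair, $G-D$ is $(j+1)$-edge-connected and has $\phi$-flat weights. Take $\Lambda=\lceil\log_2(\phi m^{(c_0+4)k})\rceil=O(\phi k\log m)$, and apply Lemmas 3, 4 and 5 to all pairs with $j\ge2$. Except with probability at most $7km^k2^{-\Lambda}\le m^{-c_0k}$, the weights are spread and all the conclusions hold. The exceptional event contributes at most 1 to the expected time.

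Outside this event, each call makes at most $(\phi k)^{O(k)}\Lambda^2$ calls. The depth is less than $k$, so there are $\Psi$ calls in total. A member of $\mathcal A_f$ has at most $2^k(\phi k)^{O(k)}\Lambda$ extensions by one edge, so $|\mathcal A_f|\le\Psi$. Each call therefore makes $n\Psi$ queries, and the total time is $nm\Psi$. □

**Remark** The algorithm needs to know neither the densities nor $\phi$. Since $(\log m)^{O(k)}\le2^{O(k^2)}m^{o(1)}$, Theorem 2 is a fixed-parameter bound in $k$ and $\phi$.

## 5 A near-linear implementation

The factor $n$ in Theorem 2 comes from answering the queries one by one. We remove it with the following result. A *compression* of a graph with a set of terminals is a graph obtained by contracting edges, in which the minimum cut value of every bipartition of the terminals, truncated at $k+1$, is unchanged.

**Lemma 6** *(Chalermsook et al. [6], Theorem 1.1(2) and Section 2.2) For $k\geq2$, given a multigraph with $M$ edges and $r$ terminals, a compression with $rk^{O(k)}$ edges can be computed in time $Mk^{O(k)}(\log M)^{O(1)}$.*

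We treat this algorithm as a Monte Carlo algorithm. To reduce its failure probability to $p$, repeat it $O(\log(1/p))$ times, discard runs that exceed the stated bounds, and contract only the edges contracted in all remaining runs. Contraction cannot decrease a minimum cut value, so the result is a compression as soon as one run is correct. The size and the time grow by a factor $O(\log(1/p))$.

**Theorem 3** *Under the assumptions of Theorem 2, Algorithm 1 has a randomized implementation with expected time $(\phi k)^{O(k^2)}m(\log m)^{O(k)}$ that returns an optimal solution with probability at least $1-1/m$.*

**Proof:** The implementation below computes $m^{O(k)}$ compressions and takes $m^{O(k)}$ time in the worst case. Take $p=m^{-c_1k}$, with $c_1$ a large constant. Then the event that some compression fails has probability at most $1/m$ and contributes $O(1)$ to the expected time. We assume that it does not occur.

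A *batch* is a sequence, known in advance, of $M$ edge insertions, edge deletions and cut queries on an initially empty graph. A batch can be processed in time $Mk^{O(k)}(\log(Mm))^{O(1)}$. This is Theorem 1.2 of [6]. We recall the method to check that it provides the cuts themselves.

Halve the sequence recursively. The terminals of a segment are the vertices named by its operations. Its *permanent* edges are those present at its start and not touched by it. For each segment we keep a compression of the graph of permanent edges. When passing to a half, the newly permanent edges join terminals of the whole segment. We add them, and compress again for the terminals of the half. Adding edges between terminals and dropping terminals both preserve the defining property of a compression. Each segment is thus handled in time proportional to its length, up to the stated factor. At a single query we hold a small contraction of the current graph with the same truncated connectivity between the two vertices. A cut of this contraction is a cut of the current graph.

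It remains to group the queries of a call into batches. In (a), the graph only grows as $w(f)$ increases, so all these queries form one batch of length $O(km)$.

For (b) and (c), we build all families $\mathcal A_f$ together, in order of increasing size of their members. We run all pending binary searches in parallel, one step per batch. For each value of $s$, we run all pending constructions of sets $K(Z,s)$ in parallel, one separator per batch. In such a batch the edges are inserted in order of weight, those heavier than $s$ being protected in case (c). When the threshold of a query is reached, we delete $Z$, protect the separators already found, make the query, and undo these changes.

Choose $\Lambda$ as in Theorem 2, with $c_0$ adjusted to the present worst-case time. Outside the exceptional event, there are at most $2\Lambda+1$ values of $s$. Each of the $\Psi$ calls then uses $\Psi$ batches of length $m\Psi$. The total time is $m\Psi$. □

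In particular, for uniform weights the expected time is $m^{1+o(1)}$ whenever $k=o(\sqrt{\log m/\log\log m})$.

## 6 The role of the assumption on the weights

Smoothed analysis usually assumes only that the densities are bounded from above [3]. The following reduction shows why we need more. It implies in particular that the problem is W[1]-hard in $k$ on multigraphs with general weights, a case left open in [8]. What matters here is that the hardness survives perturbation.

**Theorem 4** *Given a simple graph $\Gamma$ and an integer $q\ge3$, put $k=4\binom q2$. In time polynomial in $q$ and the size of $\Gamma$, one can construct a $(k+1)$-edge-connected multigraph $G$, a number $\theta$, and intervals $I_e\subseteq[0,1]$ of length $1/(7k(q+2))$, with the following property. For all weights with $w(e)\in I_e$, we have $\mathrm{opt}_k>\theta$ if and only if $\Gamma$ has a clique of size $q$.*

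**Proof:** Put $h=\binom q2$. We may assume that $\Gamma$ is nonempty and has minimum degree at least 2, by repeatedly deleting vertices of smaller degree and adding a disjoint 4-cycle.

For each vertex of $\Gamma$ of degree $d$, create a cycle of $2d$ edges of weight 0. Its vertices are alternately *anchors* and *ports*, with one port for each incident edge of $\Gamma$. Add a root $z$. A *bundle* consists of $k+1$ parallel edges. Add bundles of weight 1 from $z$ to every anchor, and between the two ports of each edge of $\Gamma$. Add bundles of weight $q+1$ from $z$ to every port. The resulting graph $G$ is $(k+1)$-edge-connected.

Let $|S|=k=4h$. Suppose that $S$ contains $b$ cycle edges and meets $r$ cycles. Let $y\le h$ be the number of edges of $\Gamma$ for which $S$ contains all four cycle edges at the two ports. Deleting $S$ adds $b-r$ components to $G_t$ for $0\le t<1$, adds $y$ components for $1\le t<q+1$, and adds none afterwards. As in (2), we get

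$$g(S)=b-r+qy.$$

Put $g^*=4h-q+qh$. If $y<h$, then $g(S)\le4h-1+q(h-1)=g^*-1$. If $y=h$, then $b=4h$ and $r$ is the number of vertices spanned by the $h$ selected edges of $\Gamma$. So $r\ge q$, with equality exactly when these edges form a clique. Hence $\mathrm{opt}_k=g^*$ if $\Gamma$ has a clique of size $q$, and $\mathrm{opt}_k\le g^*-1$ otherwise.

Now increase each weight by an arbitrary amount in $[0,1/(7k)]$. This changes $G_t$ only for $t$ in three intervals of length $1/(7k)$, so each gain changes by at most $3/7$. Dividing all weights by $q+2$ gives the intervals $I_e$, with $\theta=(g^*-1/2)/(q+2)$. □

**Corollary 1** *Let $F$ be computable. An exact algorithm for $k$ MOST VITAL EDGES MST on multigraphs with either of the following guarantees would give a randomized fixed-parameter algorithm for CLIQUE, in the same model of computation:*

*(i) expected time $F(k,\psi)m^{O(1)}$ for all independent weights in $[0,1]$ with densities at most $\psi$;*

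*(ii) expected time $F(k)(\phi m)^{O(1)}$ for all $\phi$-flat weights.*

**Proof:** Run the algorithm on the graph of Theorem 4, with each $w(e)$ uniform in $I_e$. In case (i), take $\psi=7k(q+2)$.

In case (ii), consider weights drawn uniformly from $[0,1]$ with probability $1/(2m)$, and uniformly from $I_e$ otherwise. They are $\phi$-flat with $\phi=14km(q+2)$. With probability at least $1/2$ they all lie in their intervals, and conditionally on this they are independent and uniform there. This conditioning at most doubles the expected time. □

## 7 Conclusions

We showed that, for fixed $k$, the $k$ most vital edges of any $(k+1)$-edge-connected graph with independent uniform weights in $[0,1]$ can be found with high probability in near-linear expected time. Hard instances of the problem thus depend on the choice of the weights, and cannot be forced through the graph alone. The result extends to $\phi$-flat weights. Unless CLIQUE has a randomized fixed-parameter algorithm, the lower bound on the densities cannot be dropped, and the exponent of $\phi$ cannot be made independent of $k$.

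The factors depending on $k$ are large, and we have not tested the algorithm in practice. We do not know whether uniform weights allow an expected time polynomial in both $k$ and $m$. Two variants also lie outside our proofs. The first is that of integer weights from a small range, as in the experiments of [2], where the short interval used in Lemma 5 may have probability zero. The second is that of edges with removal costs, where an optimal solution can no longer be compared with the $k$ best single edges.
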